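# Control of Infeasibility with Few Constraint Evaluations: Optimal Deterministic and Randomized Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Trust cylinder methods restore feasibility only from time to time. We determine how rare restorations can be, in a model where every call returns derivatives but only $R$ *restoration calls* return the constraint values. The problems have arbitrary size, Lipschitz $p$th derivatives, a feasible starting point and an objective bounded below near the feasible set. We seek a point with Fritz John residual at most $\varepsilon$ and infeasibility at most $\rho\ge 1/N_0$, where $N_0=\varepsilon^{-(p+1)/p}$. After normalization, and for small $\varepsilon$, the optimal worst-case number of calls has order $N_0[1+1/((R+1)\rho)]^{1/p}$ for deterministic methods and $N_0[1+1/((R+1)\rho^2N_0)]^{1/(2p+1)}$ for randomized ones. The upper bounds need no constraint qualification. For $p=1$ and $\rho=\varepsilon$, a randomized method therefore reaches the optimal $O(\varepsilon^{-2})$ bound without ever evaluating the constraints. A deterministic method needs of the order of $1/\varepsilon$ restoration calls to do so.

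**Keywords** nonlinear programming · trust cylinders · restoration · evaluation complexity · randomized algorithms

**Mathematics Subject Classification** 65K05 · 90C30 · 90C60

## 1 Introduction

This paper determines how often a nonlinear programming method must measure its infeasibility. The question comes from the Dynamic Control of Infeasibility (DCI) method of Bielschowsky and Gomes [4], which Siqueira and Gomes [14] extended to inequalities. DCI lets its iterates drift inside a *trust cylinder* around the feasible set, whose radius is proportional to the optimality measure, so that most iterations can skip the normal step. In the experiments of [14], 73% of the iterations made no restoration. That work does not say how many restorations are unavoidable.

Derivatives suffice to move along the constraints, while a restoration uses their values. We therefore count two resources: the total number $N$ of calls to the problem functions, and the number $R$ of calls that reveal the constraint values. This measures information, not running time.

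Suppose that the $p$th derivatives are 1-Lipschitz, that the starting point is feasible, and that the objective can fall by at most 1 inside the cylinder of radius $\rho$. We seek an $\varepsilon$-approximate Fritz John point in that cylinder. Let $N_0=\varepsilon^{-(p+1)/p}$, which is the complexity of unconstrained minimization [6]. For small $\varepsilon$, $\rho\ge1/N_0$ and problems of arbitrary size, Theorem 3 shows that the least possible $N$ is

$$
N_{\rm det}\asymp N_0\Big(1+\frac1{(R+1)\rho}\Big)^{\frac1p},\qquad
N_{\rm ran}\asymp N_0\Big(1+\frac1{(R+1)\rho^2N_0}\Big)^{\frac1{2p+1}} \tag{1.1}
$$

for deterministic and randomized methods, respectively. The constants depend only on $p$. With the DCI coupling $\rho=\varepsilon$, the orders are as follows.

| Method | $N_0$ | $N$ when $R=0$ | $R$ needed for $N=O(N_0)$ |
|---|---|---|---|
| $p=1$, deterministic | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-1}$ |
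| $p=1$, randomized | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $0$ |
| $p=2$, deterministic | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $p=2$, randomized | $\varepsilon^{-3/2}$ | $\varepsilon^{-8/5}$ | $\varepsilon^{-1/2}$ |

For $p=1$, this coupling is a sharp threshold: the optimal complexity is attainable with no restoration call if and only if $\rho=\Omega(\varepsilon)$.

DCI also uses constraint values to accept or reject steps. Our randomized lower bound remains valid when such yes/no tests are free. The larger deterministic bound does not allow them.

The complexity bounds in [5, 7, 13] concern methods that evaluate the constraints at every iteration. The same is true of the trust funnel method [10] and of recent methods that never evaluate the objective [3, 11]. Projections have been counted in other oracle models, for instance in [12, 16]. The closest result we know is that of Chewi, Bubeck and Salim [8]: function values and randomization both help in unconstrained minimization in one variable. In high dimension, neither improves the unconstrained bound $N_0$ [6]. Formula (1.1) shows that with constraints both give polynomial gains.

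We borrow several ideas. Short steps toward a falling objective target come from [7]. Estimating an increment by a derivative at a random point of the step is Monte Carlo quadrature, used in optimization in [9, 15]. The exponents $1/p$ and $1/(2p+1)$, and the hidden bumps behind them, go back to Bakhvalov's work on integration [1]. Chains of hidden directions are used in [6]. The main new ingredient is a family of problems in which each link of such a chain can be found only from a nearly feasible point. One restoration call then uncovers just one link.

Section 2 describes the model and the method, and Section 3 proves the upper bounds. The lower bounds are in Section 4. Section 5 treats well-conditioned constraints, and Section 6 lists what remains open.

## 2 The Method

Consider the problem

$$
\min f(x)\quad\text{s.t.}\quad c_E(x)=0,\quad c_I(x)\ge0, \tag{2.1}
$$

where $x\in\mathbb R^n$ and $c=(c_E,c_I)$ takes values in $\mathbb R^m$. Write $F=(f,c)$ and $\mathcal K=\{0\}\times\mathbb R^{m_I}_+$. Norms are Euclidean, or the induced operator norms. As in [14], put $h(x,s)=(c_E(x),c_I(x)-s)$. The trust cylinder of radius $\rho$ is

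$$
\mathcal C(\rho)=\{x:\ \|h(x,s)\|\le\rho\text{ for some }s\ge0\}.
$$

We call $x$ an *$(\varepsilon,\rho)$-point* if there are $s\ge0$ and a unit vector $(\lambda_0,\lambda)$ such that

$$
\|h(x,s)\|\le\rho,\quad \|\lambda_0\nabla f(x)+\nabla c(x)^T\lambda\|\le\varepsilon,\quad \lambda_0\ge0,\quad\lambda_I\le0,\quad s^T\lambda_I=0. \tag{2.2}
$$

Fix an integer $p\ge1$. A *call* at $x$ returns $f(x)$ and the derivatives of $F$ of orders $1,\dots,p$. A *restoration call* also returns $c(x)$.

An *$(N,R)$-method* receives a feasible point $x^0$ and the vector $c(x^0)$. It makes at most $N$ calls at arbitrary points, at most $R$ of which are restoration calls, and outputs a point. It *solves* a problem if the output is an $(\varepsilon,\rho)$-point. A randomized method must succeed with probability at least $2/3$. Throughout,

$$
0<\varepsilon\le1,\qquad N_0=\varepsilon^{-(p+1)/p},\qquad \rho\ge1/N_0 .
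$$

Our method alternates restoration calls with *phases* that use only derivatives. Given $\kappa\ge12$, define

$$
\Delta=\frac{\varepsilon^{1/p}}\kappa,\qquad \delta=\frac{\varepsilon\Delta}4,\qquad Q=\max\{1,\lfloor R/2\rfloor\},\qquad J=\Big\lceil\frac7{Q\varepsilon\Delta}\Big\rceil .
$$

These are the step bound, the decrease sought in each step, the number of phases and the length of a phase. The Taylor increment of $F$ is

$$
t_x(d)=(t^f_x(d),t^c_x(d))=\sum_{i=1}^p\frac1{i!}\nabla^iF(x)[d]^i .
$$

A phase carries a nominal constraint value $v_j$ in place of $c(x_j)$. Each step aims at the target $\mathcal A=(-\infty,-\delta]\times\mathcal K$, which asks for descent and for nominal feasibility. The discrepancy $e$ measured by the last restoration call is removed in $J$ equal parts.

**Algorithm 1** Phase

1. Input: $x_0$, $v_0\in\mathcal K$ and $e=c(x_0)-v_0$. Set $\hat r_0=0$ and $j=1$.
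2. Put $t=t_{x_{j-1}}$ and $b_j=e/J+\hat r_{j-1}$. Let $d_j$ minimize
$$
\operatorname{dist}\big((0,v_{j-1}+b_j)+t(d),\ \mathcal A\big)+\tfrac\varepsilon2\|d\|. \tag{2.3}
$$
3. Set $x_j=x_{j-1}+d_j$ and $v_j=v_{j-1}+b_j+t^c(d_j)$.
4. If the distance in (2.3) is positive at $d_j$, declare the step and the phase *blocked*, and stop. If $j=J$, stop.
5. In the deterministic version, set $\hat r_j=0$. In the randomized version, draw $\theta_j$ uniformly from $[0,1]$ and set
$$
\hat r_j=\big[\nabla c(x_{j-1}+\theta_jd_j)-\nabla t^c(\theta_jd_j)\big]d_j .
$$
6. Increase $j$ by one and go to step 2.

The function (2.3) is coercive, so it has a minimizer, and finding one requires no further call. It is convex for $p=1$ but may be nonconvex for larger $p$.

The *drift* of a phase after $j$ steps is

$$
E_j=c(x_j)-v_j-(1-j/J)\,e .
$$

A phase that ends at step $j$ is *acceptable* if $\|E_j\|\le\rho/4$.

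**Algorithm 2** Main loop

1. Set $(x,v,e)=(x^0,c(x^0),0)$. If $R\le1$, run one phase and output its last point.
2. Otherwise, repeat the following at most $2Q$ times.
   - Run a phase from $(x,v,e)$ and make a restoration call at its last point $x_j$.
   - If the phase is not acceptable, discard it.
   - If it is acceptable and blocked, output $x_j$ and stop.
   - If it is acceptable and not blocked, set $(x,v,e)=(x_J,v_J,E_J)$.
3. If no point has been output, output $x$.

The method never uses a value of $f$.

## 3 Global Convergence

We make two hypotheses.

**Hypothesis H1** *The map $F$ is $C^p$ on $\mathbb R^n$, and $\nabla^pF$ is 1-Lipschitz.*

**Hypothesis H2** *The point $x^0$ is feasible, and $f\ge f(x^0)-1$ on $\mathcal C(\rho)$.*

Setting the two constants to 1 is a normalization. If the Lipschitz constant is $\Lambda$ and the objective can fall by $\Gamma$, rescaling $F$ and $x$ replaces $\rho$ by $\rho/\Gamma$ and $N_0$ by $\Gamma\Lambda^{1/p}\varepsilon^{-(p+1)/p}$. Nothing is assumed about the rank of $\nabla c$.

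By H1,

$$
\|F(x+d)-F(x)-t_x(d)\|\le\|d\|^{p+1},\qquad \|\nabla F(x+d)-\nabla t_x(d)\|\le\|d\|^p. \tag{3.1}
$$

Put $\omega=\Delta^{p+1}$. Since $\kappa\ge12$ and $\rho\ge1/N_0$,

$$
\Delta^p\le\frac\varepsilon{12},\qquad \omega\le\frac\delta3,\qquad \varepsilon\Delta=\frac1{\kappa N_0}\le\frac\rho{12}. \tag{3.2}
$$

The Taylor error of step $j$ is $r_j=c(x_j)-c(x_{j-1})-t^c_{x_{j-1}}(d_j)$. The first lemma shows that each step gives either descent or stationarity.

**Lemma 1** *Assume H1, and let a phase start with $\|e\|\le2J\omega$. Then each of its steps has the following properties.*

*(i) $\|d_j\|\le\Delta$, $\|r_j\|\le\omega$ and, when it is defined, $\|\hat r_j\|\le\omega$.*

*(ii) If the step is not blocked, then $v_j\in\mathcal K$ and $f(x_j)\le f(x_{j-1})-\varepsilon\Delta/6$.*

*(iii) If it is blocked and $\|c(x_j)-v_j\|\le\rho/2$, then $x_j$ is an $(\varepsilon,\rho)$-point.*

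*Proof* By induction, $v_{j-1}\in\mathcal K$ and $\|b_j\|\le3\omega\le\delta$. So (2.3) is at most $2\delta$ at $d=0$, and hence at $d_j$. This gives $\|d_j\|\le4\delta/\varepsilon=\Delta$, and (3.1) gives the rest of (i).

If the step is not blocked, then $v_j\in\mathcal K$ and $t^f(d_j)\le-\delta$. Thus $f$ falls by at least $\delta-\omega\ge\varepsilon\Delta/6$.

If it is blocked, the distance to $\mathcal A$ is differentiable at $(t^f(d_j),v_j)$. Its gradient is a unit vector $(\lambda_0,\lambda)$, normal to $\mathcal A$ at the projection of that point. Let $(0,s)\in\mathcal K$ be the constraint part of the projection. Normality gives $\lambda_0\ge0$, $\lambda_I\le0$ and $s^T\lambda_I=0$.

The last term of (2.3) is $\varepsilon/2$-Lipschitz, so minimality gives $\|\nabla t(d_j)^T(\lambda_0,\lambda)\|\le\varepsilon/2$. By (3.1), the gradient residual in (2.2) is at most $\varepsilon/2+\Delta^p\le\varepsilon$. Finally, $\|h(x_j,s)\|\le\rho/2+2\delta\le\rho$. □

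The second lemma bounds the drift. The errors add up linearly in the deterministic version and form a martingale in the randomized one.

**Lemma 2** *Under the assumptions of Lemma 1, $\|E_j\|\le2J\omega$ for all $j$. A deterministic phase is acceptable if $J\omega\le\rho/4$. A randomized phase is acceptable with probability at least $5/6$ if $216J\omega^2\le\rho^2$.*

*Proof* Each step adds $r_j-b_j$ to $c(x)-v$. Summing these increments,

$$
E_j=r_j+\sum_{i<j}(r_i-\hat r_i).
$$

The first two claims follow from Lemma 1(i).

In the randomized version, $d_i$ is fixed before $\theta_i$ is drawn. By the fundamental theorem of calculus, the conditional mean of $\hat r_i$ is $r_i$. The partial sums above, frozen when the phase ends, therefore form a martingale with second moment at most $J\omega^2$. By Doob's inequality, their norms all stay below $\rho/6$ with probability at least $1-36J\omega^2/\rho^2\ge5/6$. Since $\|r_j\|\le\rho/12$, the phase is then acceptable. □

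We can now prove the upper bounds.

**Theorem 1** *For every $R\ge0$, all problems (2.1) satisfying H1 and H2 are solved by a deterministic $(N,R)$-method with*

$$
N=O\Big(N_0\big[1+\tfrac1{(R+1)\rho}\big]^{1/p}\Big),
$$

*and by a randomized $(N,R)$-method with*

$$
N=O\Big(N_0\big[1+\tfrac1{(R+1)\rho^2N_0}\big]^{1/(2p+1)}\Big).
$$

*The constants are absolute.*

*Proof* We may assume $R\le N_0$, because both bounds are already $O(N_0)$ for $R=\lfloor N_0\rfloor$. Then $(R+1)/4\le Q\le N_0$, and

$$
J\le\frac{8\kappa N_0}Q\le\frac{32\kappa N_0}{R+1},\qquad \omega=\frac1{\kappa^{p+1}N_0}.
$$

In the deterministic and randomized versions, respectively, take the least $\kappa\ge12$ such that

$$
\kappa^p\ge\frac{128}{(R+1)\rho}\qquad\text{or}\qquad \kappa^{2p+1}\ge\frac{6912}{(R+1)\rho^2N_0}.
$$

The corresponding condition of Lemma 2 then holds. By induction, every phase starts with $\|e\|\le\min\{2J\omega,\rho/4\}$. By Lemma 1(iii), an acceptable blocked phase therefore ends at an $(\varepsilon,\rho)$-point.

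There cannot be $Q$ acceptable phases without a block. They would end in $\mathcal C(\rho/4)$ after lowering $f$ by at least $QJ\varepsilon\Delta/6>1$, contrary to H2. This settles the deterministic version, and also the randomized version for $R\le1$.

For $R\ge2$, the randomized version fails only if it discards more than $Q$ of its $2Q$ phases. The expected number discarded is at most $Q/3$, so Markov's inequality bounds the failure probability by $1/3$.

In all cases there are at most $R$ restoration calls, and at most $2Q(2J+1)\le48\kappa N_0$ calls in total. □

## 4 Lower Bounds

The hard problems have only equality constraints, with a Jacobian of full rank. For $p=1$ and $\rho\ge\varepsilon$, they also satisfy the following hypothesis.

**Hypothesis H3** *There are no inequalities. On all of $\mathbb R^n$ we have $f\ge f(x^0)-1$, $\|\nabla f\|\le1$ and $\|\nabla c^T\lambda\|\ge\|\lambda\|$ for every $\lambda$.*

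Each problem is a chain of long valleys. While a method crosses one valley, the feasible set shifts by many small hidden amounts. The entrance to the next valley is visible only near the shifted feasible set. To find it, the method must either sample the shifts one at a time or make a restoration call.

### 4.1 A chain of valleys

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,0]$, $\psi=0$ on $[1,\infty)$ and $|\psi'|\le2$. Write $\langle u\rangle=\sqrt{1+\|u\|^2}$. Let $\ell\ge104$, and let $a\in\mathbb R^k$ have norm $12\ell$. For $u\in\mathbb R^k$ and $\gamma\in[0,1]$, define

$$
\pi_a(u,\gamma)=1+2\langle u\rangle+4(\langle u-a\rangle-\|a\|)-13\gamma,\qquad
g_a(u,\gamma)=\langle u\rangle-\int_{\pi_a(u,\gamma)}^\infty\psi(t)\,dt .
$$

Also define the cone $V(a)=\{u:a^Tu>\frac12\|a\|\|u\|\}$. The valley leads from $0$ to $a$. Its entrance is closed when $\gamma=0$ and open when $\gamma=1$.

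**Lemma 3** *The function $g_a$ has the following properties.*

*(i) If $u\notin V(a)$, then $\|u-a\|\ge4\ell$, and $g_a(\cdot,0)=\langle\cdot\rangle$ near $u$.*

*(ii) If $\|u-a\|\ge2$, and either $\gamma=1$ or $\|u-a\|\le3\ell$, then $\|\nabla_ug_a(u,\gamma)\|\ge1/2$.*

*(iii) $g_a(0,\gamma)\le1$, $g_a\ge1-49\ell$, $\|\nabla_ug_a\|\le7$ and $|\partial_\gamma g_a|\le13$.*

*Proof* Put $r=\|u\|$ and $s=\|u-a\|$. Outside $V(a)$ we have $s\ge\|a\|-r/2$, so $\pi_a(u,0)>1$. Together with $r\le\|a\|+s$, the same inequality gives $s\ge\|a\|/3$. This proves (i).

For (ii), note that

$$
\nabla_ug_a=(1+2\psi(\pi_a))\frac u{\langle u\rangle}+4\psi(\pi_a)\frac{u-a}{\langle u-a\rangle}. \tag{4.1}
$$

If $\pi_a\le0$ and $s\ge2$, this vector has norm at least $8/\sqrt5-3>1/2$. That covers the case $s\le3\ell$, since $\pi_a\le7+6s-24\ell$.

It remains to consider $\gamma=1$ and $\pi_a>0$. Then $2r+4(s-\|a\|)>6$. Hence $\|a\|<s+r/2$, and $r>1$ because $s-\|a\|\le r$. It follows that

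$$
u^T(u-a)=\tfrac12(r^2+s^2-\|a\|^2)\ge-\tfrac12rs .
$$

So the two terms of (4.1) make an angle of at most $120^\circ$, and the first has norm at least $1/\sqrt2$. Their sum has norm at least $\sqrt{3/8}>1/2$.

Part (iii) follows from the definitions, (4.1) and $g_a\ge1+\min\{0,\pi_a-1\}$. □

We now join $T$ valleys. Let $\sigma\ge1000$, let $L\ge\ell$ be an integer, and put

$$
\tau=\ell/L\le1,\qquad \eta=\tau^{p+1}/\sigma .
$$

The hidden data are centers $a_1,\dots,a_T\in\mathbb R^k$ of norm $12\ell$, and vectors $\xi_{ij}\in\mathbb R^m$ of norm at most 1, for $1\le i<T$ and $1\le j\le L$. They define the *keys*

$$
\bar y_0=0,\qquad \bar y_i=\bar y_{i-1}+\eta\sum_{j=1}^L\xi_{ij}\quad(1\le i<T).
$$

We require the keys to be at mutual distance at least 5.

The variable is $x=(u_1,\dots,u_T,y)\in(\mathbb R^k)^T\times\mathbb R^m$. With $s_i=\|u_i-a_i\|$, define

$$
\phi_i=\tau^{p+1}\sum_{j=1}^L\psi\Big(\frac{s_i-\ell}\tau-j+1\Big)\xi_{ij},\qquad
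\alpha_i=\psi\Big(\frac{s_i}\ell-2\Big),\qquad
\chi_i=\psi(\|y-\bar y_i\|-1).
$$

Set $\alpha_{T+1}=0$ and $\gamma_i=1-(1-\chi_{i-1})(1-\alpha_{i+1})$. The problem $\bar F=(\bar f,\bar c)$ is

$$
\bar f(x)=\sum_{i=1}^Tg_{a_i}(u_i,\gamma_i),\qquad \bar c(x)=\sigma y-\sum_{i<T}\phi_i(u_i), \tag{4.2}
$$

with feasible starting point $0$. Since $\bar c$ is affine in $y$, one restoration call lets a method return to the feasible set exactly.

The function $\phi_i$ vanishes for $s_i\ge2\ell$ and equals $\sigma(\bar y_i-\bar y_{i-1})$ for $s_i\le\ell$. Call the set $\{\ell+(j-1)\tau<s_i<\ell+j\tau\}$ *layer $(i,j)$*. In that layer, the derivatives of $\phi_i$ involve only $\xi_{ij}$. Outside the layers they vanish.

**Lemma 4** *The map $\bar F$ is $C^\infty$ and has the following properties.*

*(i) $\nabla^p\bar F$ is $C_p$-Lipschitz, where $C_p\ge1$ depends only on $p$.*

*(ii) $\bar f\ge\bar f(0)-49T\ell$, $\|\nabla\bar f\|\le34\sqrt T$ and $\|\nabla\bar c^T\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda$.*

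*(iii) Every $(1/8,\sigma)$-point has $u_T\in V(a_T)$.*

*Proof* The functions $\phi_i,\alpha_i,\chi_i$ are constant near the singularities of the norms that define them, so $\bar F$ is smooth. Their derivatives of orders $1,\dots,p+1$, and those of $g_a$, are bounded in terms of $p$ alone. For $\phi_i$ this uses $\tau\le1$ and the disjointness of the layers.

Each summand in (4.2) depends on at most two consecutive blocks $u_i$. Because the keys are separated, near any point at most one summand of $\bar f$ depends on $y$. For a direction $w=(w_1,\dots,w_T,w_y)$, with $w_{T+1}=0$, we obtain

$$
\|\nabla^{p+1}\bar F[w]^{p+1}\|\le C\|w\|^{p+1}+C\sum_i(\|w_i\|^2+\|w_{i+1}\|^2)^{(p+1)/2}\le C'\|w\|^{p+1}.
$$

Polarization gives (i). Lemma 3(iii) and $|\psi'|\le2$ also give

$$
\|\nabla_y\bar f\|\le26,\qquad \|\nabla_{u_i}\bar f-\nabla_ug_{a_i}\|\le\frac{26}\ell\le\frac14,\qquad \|\nabla\phi_i\|\le2 .
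$$

Part (ii) follows from these bounds, Lemma 3(iii) and $\nabla_y\bar c=\sigma I$.

Now let $x$ be a $(1/8,\sigma)$-point with multipliers $(\lambda_0,\lambda)$. The $y$ component of (2.2) gives $\sigma\|\lambda\|\le27$, so $\|\lambda\|\le0.027$ and $\lambda_0\ge0.99$. The $u_i$ component then gives $\|\nabla_{u_i}\bar f\|<1/4$. Hence $\|\nabla_ug_{a_i}\|<1/2$ for every $i$, and Lemma 3(ii) shows that

$$
\text{if }\gamma_i=1\text{ or }s_i\le3\ell,\text{ then }s_i<2. \tag{4.3}
$$

Let $i$ be the largest index with $s_i\le3\ell$, or $0$ if there is none. For $l\ge2$, the inequality $s_l<2$ implies $\alpha_l=1$ and so $\gamma_{l-1}=1$. By (4.3) and downward induction, $s_l<2$ for all $l\le i$.

Suppose $i<T$. Then $\bar c(x)=\sigma(y-\bar y_i)$, so $\|y-\bar y_i\|\le1$ and $\gamma_{i+1}=1$. Now (4.3) gives $s_{i+1}<2$, contradicting the choice of $i$. Thus $i=T$, and Lemma 3(i) proves (iii). □

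### 4.2 What the calls reveal

Fix an $(N,R)$-method. We may assume $R\le N$. Put $M=1+\max\{N,N_0\}$ and $\nu=8(8C_p)^{1/p}$, and choose

$$
T=2(R+1),\qquad L=2\Big\lceil\frac M{R+1}\Big\rceil,\qquad \ell=\frac{N_0}{49\nu T},\qquad \sigma=1000\rho N_0 .
$$

Then $L\ge\ell$ and $\sigma\ge1000$. Assume for now that $\ell\ge104$. Since $L\asymp M/(R+1)$ and $\tau\asymp N_0/M$,

$$
L\eta\asymp\frac{(N_0/M)^p}{(R+1)\rho},\qquad L\eta^2\asymp\frac{(N_0/M)^{2p+1}}{(R+1)\rho^2N_0}, \tag{4.4}
$$

with constants depending only on $p$.

Let $\mu=(8C_p\varepsilon)^{1/p}$ and $F(x)=8\varepsilon\mu\,\bar F(x/\mu)$, and note that $8\varepsilon\mu=\nu/N_0$. By Lemma 4, $F$ satisfies H1 and H2. If $x$ is an $(\varepsilon,\rho)$-point of $F$, then $x/\mu$ is a $(1/8,\sigma)$-point of $\bar F$.

If $p=1$ and $\rho\ge\varepsilon$, then $F$ also satisfies H3. Indeed, $8\varepsilon\sigma\ge1$, and $T\le\varepsilon^{-2}/(49\cdot64\cdot104)$ gives $8\varepsilon\cdot34\sqrt T\le1$. From now on we work with $\bar F$.

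Regard the output as one last call, and divide the calls into consecutive *stages*. A stage ends with its first restoration call or with its $(L/2)$th call, whichever comes first. Before the output, at most $R$ stages end in the first way. At most $R$ end in the second way, because $(R+1)L/2>N$. So the output belongs to a stage $i\le2R+1<T$.

Let $\bar F^i$ be the truncation of (4.2) in which, for every $l>i$, we replace $\phi_l$ and $\alpha_l$ by zero and $g_{a_l}$ by $\langle u_l\rangle$. In the *truncated run*, the calls of stage $i$ are answered from $\bar F^i$. Such an answer depends only on the following data:

- the centers $a_1,\dots,a_i$ and the vectors $\xi_{lj}$ with $l<i$;
- for an ordinary call, the single $\xi_{ij}$ whose layer contains $u_i$, if there is one;
- for a restoration call, all the $\xi_{ij}$.

Say that a call of stage $i$ is *blind* if $u_l\notin V(a_l)$ for all $l>i$, and $\|y-\bar y_l\|>2$ for all $i\le l<T$.

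**Lemma 5** *If every call of the truncated run is blind, then the method's output on $\bar F$ is not a $(1/8,\sigma)$-point.*

*Proof* Near a blind call of stage $i$, we have $\chi_l=0$ for $l\ge i$. By Lemma 3(i), we also have $\phi_l=0$ and $\alpha_l=0$ for $l>i$. Hence $\gamma_l=0$ and $g_{a_l}=\langle u_l\rangle$ for $l>i$. So $\bar F=\bar F^i$ near the call.

By induction, the true run coincides with the truncated run. Its output has $u_T\notin V(a_T)$, and Lemma 4(iii) applies. □

**Theorem 2** *There is $\beta_p>0$, depending only on $p$, for which the following statements hold with $M=1+\max\{N,N_0\}$.*

*(a) Fix $m\ge1$. Suppose a deterministic $(N,R)$-method solves all problems with $m$ equality constraints and any number of variables that satisfy H1 and H2. Then*

$$
(R+1)\,\rho\,(M/N_0)^p\,M^{1/m}\ge\beta_p .
$$

*(b) Suppose a randomized $(N,R)$-method solves all equality constrained problems, of any size, that satisfy H1 and H2. Then*

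$$
(R+1)\,\rho^2N_0\,(M/N_0)^{2p+1}\ge\beta_p .
$$

*This remains true if the method may also ask $B$ arbitrary yes/no questions about the problem, where $B$ is any number independent of $n$ and $m$.*

*For $p=1$ and $\rho\ge\varepsilon$, both statements hold even if the method only has to solve problems that also satisfy H3.*

*Proof* If $\ell<104$, then $R+1$ is at least a constant multiple of $N_0$. Both inequalities then follow from $\rho N_0\ge1$ and $M\ge N_0$. So assume $\ell\ge104$.

(a) By (4.4), it suffices to defeat the method when $L\eta>10(3M)^{1/m}$. Take $k>M$, choose $a_1$ arbitrarily, and build the other data during the truncated run.

In stage $i$, set $\xi_{ij}=0$ whenever a call falls in layer $(i,j)$. Once the last call of the stage has been chosen, and before answering it, complete the data of the stage as follows. At least $L/2$ layers are still unvisited. Give $L/2$ of them a common vector $\xi$ with $\|\xi\|\le1$, and give the others the zero vector.

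By choosing $\xi$, we can place $\bar y_i$ anywhere in the ball of radius $L\eta/2$ about $\bar y_{i-1}$. The earlier keys and the $y$ components of the calls so far number at most $3M$. Comparing volumes shows that balls of radius 5 about these points do not cover the available ball. Place $\bar y_i$ outside all of them. Then choose $a_{i+1}$ orthogonal to the $u_{i+1}$ components of all calls so far.

When the run ends, complete the current and remaining stages in the same way. The keys are separated and every call is blind, so Lemma 5 applies.

(b) By (4.4), it suffices to defeat the method when $L\eta^2\ge36$. Let $\mathbb R^m$ consist of $(T-1)L$ orthogonal blocks of dimension $k$. Draw each $\xi_{ij}$ uniformly from the unit sphere of its own block, and each $a_i$ uniformly from the sphere of radius $12\ell$, all independently. The keys are always at mutual distance at least $\eta\sqrt L\ge6$.

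Fix the random seed of the method, and consider a call of stage $i$ in the truncated run. Condition on $a_1,\dots,a_i$, on the $\xi_{lj}$ with $l<i$, and on the fewer than $L/2$ vectors $\xi_{ij}$ exposed earlier in this stage. These data determine the point of the call. The other data remain independent and uniform.

Suppose that $\|y-\bar y_l\|\le2$ for some $l\ge i$. At least $L/2$ of the $\xi_{lj}$ are unexposed. For one of them, the corresponding block $y_{lj}$ of $y$ satisfies

$$
\|y_{lj}-\eta\xi_{lj}\|\le\frac2{\sqrt{L/2}}<\frac\eta2 .
$$

In particular, $\xi_{lj}^Ty_{lj}>\frac12\|y_{lj}\|$.

A call can therefore fail to be blind only if some unexposed direction has cosine greater than $1/2$ with a fixed vector. For a uniform direction in $\mathbb R^k$, this has probability at most $e^{-k/8}$ [2, Lemma 2.2]. By Lemma 5 and a union bound, the method succeeds with probability at most $MT(L+1)e^{-k/8}$.

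If the method asks $B$ questions, fix each of the $2^B$ answer strings in turn, stopping the run if it would exceed its budget. This gives $2^B$ methods that ask no questions, and one of them succeeds whenever the original does. The success probability is thus at most $2^BMT(L+1)e^{-k/8}$, which is below $2/3$ for large $k$. Averaging over the seed, some problem in the family is not solved. □

### 4.3 The optimal trade-off

We need one published result. Carmon, Duchi, Hinder and Sidford [6, Theorem 2] consider smooth functions of arbitrarily many variables with 1-Lipschitz $p$th derivative and $f(0)-\inf f\le1$. They prove that any randomized method, even with access to all derivatives, needs $\Omega_p(N_0)$ calls in the worst case to reach $\|\nabla f\|\le\varepsilon$ with probability $1/2$.

**Theorem 3** *For each $p\ge1$ there is $\varepsilon_p>0$ with the following property. Let $\varepsilon\le\varepsilon_p$, $\rho\ge1/N_0$ and $R\ge0$. Let $N_{\rm det}$ and $N_{\rm ran}$ be the least $N$ for which a deterministic, respectively randomized, $(N,R)$-method solves all problems (2.1), of any size, that satisfy H1 and H2. Then (1.1) holds, with constants depending only on $p$.*

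*Proof* Theorem 1 gives the upper bounds.

Add to an unconstrained problem a variable $y$ and the constraint $y=0$. For $\varepsilon\le1/2$, any $(\varepsilon,\rho)$-point of the new problem has $\|\nabla f\|\le2\varepsilon$. The result of [6] thus gives $N=\Omega_p(N_0)$ for small $\varepsilon$, and so $M=O_p(N)$. Now apply Theorem 2, letting $m\to\infty$ in part (a). □

## 5 Restorations on Well-Conditioned Problems

In this section $p=1$, the starting point is feasible, and H1 and H3 hold. Let $P(x)$ be the orthogonal projector onto the null space of $\nabla c(x)$, and let $\zeta(x)=P(x)\nabla f(x)$. We use the stopping test of DCI,

$$
\|\zeta(x)\|\le\varepsilon,\qquad\|c(x)\|\le\varepsilon. \tag{5.1}
$$

A point that satisfies (5.1) is an $(\varepsilon,\varepsilon)$-point. Conversely, at an $(\varepsilon/4,\varepsilon)$-point, H3 gives $\|\lambda\|\le\lambda_0+\varepsilon/4$. Then $\lambda_0\ge1/4$, and (5.1) follows. So Theorems 1 and 2 apply to this test.

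Algorithm 1 makes small normal corrections even when $R=0$. Under H3 we can instead take every step in the null space of a Jacobian, provided that this Jacobian is evaluated at a random point.

**Theorem 4** *Under the assumptions of this section, let $\Delta=\varepsilon/8$. While $\|\zeta(x)\|>\varepsilon$, draw $\theta$ uniformly from $[0,1]$ and set*

$$
d=-\Delta\frac{\zeta(x)}{\|\zeta(x)\|},\qquad x^+=x+P(x+\theta d)\,d .
$$

*This iteration stops after at most $16\varepsilon^{-2}$ steps. With probability at least $0.99$, all its iterates lie in $\mathcal C(\varepsilon)$, so the last one satisfies (5.1).*

*Proof* Put $q(\theta)=\nabla c(x+\theta d)d$. Since $q(0)=0$, we have $\|q(\theta)\|\le\Delta^2$. The vector $w=x^+-x-d$ is the minimum norm solution of $\nabla c(x+\theta d)w=-q(\theta)$, so $\|w\|\le\Delta^2$. Hence

$$
f(x^+)\le f(x)-\varepsilon\Delta+\tfrac32\Delta^2\le f(x)-\varepsilon^2/16,
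$$

which bounds the number of steps.

The segment from $x+d$ to $x^+$ lies within $2\Delta$ of $x+\theta d$. Therefore

$$
c(x^+)-c(x)=\Big(\int_0^1q(t)\,dt-q(\theta)\Big)+b,\qquad\|b\|\le2\Delta^3 .
$$

Over the whole run, the norms of the terms $b$ add up to at most $\varepsilon/16$. The terms in parentheses are martingale differences with total second moment at most $16\varepsilon^{-2}\Delta^4=\varepsilon^2/256$. By Doob's inequality, their partial sums reach norm $15\varepsilon/16$ with probability at most $1/225$. □

A single well-conditioned constraint is exceptional for deterministic methods. The unknown drift can be forced to have one sign, and bisection then replaces most restorations.

**Theorem 5** *Under the assumptions of this section, let $m=1$. A deterministic method finds a point with $\|\zeta\|\le\varepsilon$ and $|c|\le\varepsilon^2$ in $O(\varepsilon^{-2})$ calls, of which $O(\log(2/\varepsilon))$ are restoration calls.*

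*Proof* Let $\Delta=\varepsilon/10$ and $w(x)=\nabla c(x)^T/\|\nabla c(x)\|^2$, so that $\|w\|\le1$ and $w\perp\zeta$. Starting from $x^0$, take steps of two kinds.

- If $\|\zeta\|>\varepsilon$, take the step $-\Delta\zeta/\|\zeta\|-\Delta^2w$, whose squared norm is at most $2\Delta^2$. It changes $c$ by an amount in $[-2\Delta^2,0]$ and lowers $f$ by at least $8\Delta^2$.
- If $\|\zeta\|\le\varepsilon$, record the point and take the step $\Delta^2w$. It changes $c$ by an amount in $[\Delta^2/2,2\Delta^2]$ and raises $f$ by at most $\Delta^2$.

After $A$ steps of the first kind and $B$ of the second, the lower bound on $f$ gives $8A\le B+\Delta^{-2}$. Consequently,

$$
c\ge\Delta^2(B/2-2A)\ge(B\Delta^2-1)/4 .
$$

Take $B=\lfloor\Delta^{-2}\rfloor+1$. In $O(\varepsilon^{-2})$ steps we record points $z_0,\dots,z_B$ such that

$$
c(z_0)\le0<c(z_B),\qquad c(z_{j+1})\le c(z_j)+2\Delta^2 .
$$

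Bisection on the index uses at most $\lceil\log_2B\rceil$ restoration calls to find $j$ with $c(z_j)\le0<c(z_{j+1})$. Then $|c(z_j)|\le2\Delta^2\le\varepsilon^2$, and $\|\zeta(z_j)\|\le\varepsilon$ because $z_j$ was recorded. □

Theorems 1, 2(a), 4 and 5 together give the following counts.

**Corollary 1** *Under the assumptions of this section, allow any number of variables and a budget of $C\varepsilon^{-2}$ calls, where $C$ is a sufficiently large constant. As $\varepsilon\to0$, the number of restoration calls needed in the worst case to reach (5.1) is:*

- *zero for randomized methods, for every $m$;*
- *$O(\log(1/\varepsilon))$ for deterministic methods if $m=1$;*
- *$\Omega(\varepsilon^{-1+2/m})$ for deterministic methods if $m\ge3$;*
- *$\Theta(1/\varepsilon)$ for deterministic methods if $m\ge\log(1/\varepsilon)$.*

## 6 Conclusion

For problems of arbitrary size satisfying H1 and H2, and cylinders of radius $\rho\ge1/N_0$, we have determined the optimal trade-off between derivative evaluations and constraint evaluations, up to constants. To keep the unconstrained complexity, a deterministic method needs $R+1$ of order $1/\rho$, whatever the value of $p$. A randomized method needs $R+1$ of order $1/(\rho^2N_0)$. For first-order methods, a radius proportional to the optimality tolerance is the smallest for which this can be done with no constraint evaluation.

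The exact trade-off for a fixed number of constraints remains open. In particular, we do not know whether two well-conditioned constraints force polynomially many restoration calls on a deterministic method. Our methods also require a feasible starting point and known problem constants, and we have not tested them numerically.
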